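# One-Trial Learning and Perpetual Rehearsal of Timed Lists of Distinct Events in Grossberg's Machines with a Long Time Lag

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*—** Grossberg [1] proposed a class of nonlinear difference-differential equations as a theory of how a machine can learn to produce individual events in the right order and at the right times. This note studies the following experiment. An experimenter gives the machine a ready signal. He then presents each of $n$ letters once, in an order and with pauses of his choosing, and leaves. We ask that the machine repeat the list, pauses included, for all later time. Its geometry must not favor any order, and its learning law must never be turned off.

The classical results point the other way. The machine analyzed in [1] learns one association. Grossberg's networks for space-time patterns [2] use a separate group of associations for each moment to be stored. The simplest recurrent geometry that favors no order is the complete graph with loops and equal weights. When that machine is isolated and its associations remain plastic, it comes to rest, and the limiting association from $j$ to $k$ does not depend on $j$ [3]. Thus it loses the list.

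We show that an arbitrarily small change in the weights of this graph can reverse the conclusion. For any positive rate constants and every sufficiently long lag, we give a machine with one vertex per letter, two further vertices, and symmetric positive weights, such that:

1. Any list in which the $n$ letters occupy distinct beats of an $M$-beat cycle is learned in one trial. The initial state is arbitrary, provided the ready signal is strong enough.
2. The list is recited forever in the relative sizes of the outputs, with no loss of accuracy in the order or the intervals.
3. One more pulse moves a letter to any vacant beat and leaves the others in place.
4. These properties survive all sufficiently small perturbations of the weights.

A lag of order $M^5$ suffices. Two general theorems accompany the construction. The first gives, in the plastic case, an approximate law for every isolated solution near the complete graph, uniformly in the lag and the number of vertices. The second shows that a generic plastic machine with positive weights and $N$ vertices can settle in at most $2^N-1$ states. Our machines hold $(M-1)!/(M-n)!$ different cyclic lists with $N=n+2$.

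Several ingredients have precedents in other models. Lisman and Idiart [4] proposed storing items in the subcycles of an oscillation. Recall by selecting the most active item and then suppressing it comes from Grossberg's later work [5] and from competitive queuing [6]. Large numbers of coexisting rhythms are known in symmetric oscillator arrays [7] and delayed loops [8]. The passage from a delay equation to a relay by taking logarithms is a standard device [9]. Recent studies of sequence replay in spiking, neural field, and oscillator models include [10–12]. Here the clock, the selection, and the suppression all arise from the unmodified equations of [1], which have neither thresholds nor inhibitory signals. I know of no earlier proof that these equations can carry out the experiment above.

**2. *The Nonlinear Systems.*—** Let $\alpha,\beta,u>0$ and $\tau\ge0$, and let $P=\|p_{jk}\|$ be an $N\times N$ matrix with positive entries. A tilde denotes delay: $\tilde x(t)=x(t-\tau)$. The machine obeys

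$$\dot x_k=-\alpha x_k+\beta\sum_j\tilde x_jy_{jk}+I_k,\tag{1}$$

$$y_{jk}=p_{jk}z_{jk}\Big[\sum_l p_{jl}z_{jl}\Big]^{-1},\tag{2}$$

$$\dot z_{jk}=-uz_{jk}+\beta\tilde x_jx_k.\tag{3}$$

Multiplying a row of $P$ by a constant does not affect (2), so we do not normalize the rows. The inputs and the initial functions for the $x_k$ are continuous and nonnegative, and the initial $z_{jk}$ are positive. A solution is *isolated* if all inputs vanish and the initial functions do not all vanish identically. We observe the ratios $X_k=x_k/\sum_lx_l$.

Let $s$ be the real root of $s+\alpha=\beta e^{-s\tau}$, and put $\gamma=\alpha+s>0$ and $\sigma=u+2s$. We call the machine *plastic* if $\sigma>0$. Since $|s|\tau\le|\log(\alpha/\beta)|$, we have $\gamma\to\alpha$ and $\sigma\to u$ as $\tau\to\infty$. Every machine with a long enough lag is therefore plastic.

For a plastic machine put $\kappa=\gamma\sigma/(\gamma+\sigma)$. Given an amplitude $H>0$, write

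$$x_k=He^{st}\xi_k,\qquad z_{jk}=(\gamma/\sigma)H^2e^{2st}\zeta_{jk},\qquad I_k=He^{st}J_k.$$

Then (2) holds with $\zeta$ in place of $z$, and

$$\dot\xi_k=\gamma\Big(\sum_j\tilde\xi_jy_{jk}-\xi_k\Big)+J_k,\qquad \dot\zeta_{jk}=\sigma(\tilde\xi_j\xi_k-\zeta_{jk}).\tag{4}$$

Thus old correlations are always being replaced, at rate $\sigma$. The total $m=\sum_k\xi_k$ satisfies

$$\dot m=\gamma(\tilde m-m)+\sum_kJ_k.\tag{5}$$

By comparison, $m$ never falls below the minimum of its initial function, and it exceeds the maximum by at most $\int\sum_kJ_k$. For an isolated solution, $m$ has a positive limit. Indeed, the only characteristic root of (5) with nonnegative real part is the simple root $0$, so $m$ converges [13], and $m+\gamma\int_{t-\tau}^tm$ is constant.

*The geometry.* Fix integers $M\ge2$ and $1\le n\le M$, and a small $\varepsilon>0$. Put $K=2M-\frac12$. The vertices are the letters $k=1,\dots,n$ and two others, $a$ and $b$. The weights are

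$$p_{ab}=p_{ba}=1+\varepsilon^2,\qquad p_{kb}=p_{bk}=1+\varepsilon^2+\varepsilon^3,\qquad p_{kk}=1-K\varepsilon^3,\tag{6}$$

and all other weights equal $1$. This matrix is symmetric and is unchanged by every permutation of the letters.

*The ready signal.* Put $\lambda=\kappa\varepsilon^2\tau$. Let $\theta$ be the probability vector with $\theta_a=e^{-\lambda\varepsilon}\theta_b$ and $\theta_k=e^{-\lambda}\theta_a$ for every letter $k$. Put $\delta=\varepsilon^4\min_j\theta_j$. Choose a nondecreasing $C^1$ function $\phi$ that equals $0$ for $t\le-\tau-\delta$ and $1$ for $t\ge-\tau$. The ready signal is the input

$$J_j=\theta_j(\dot\phi+\gamma\phi-\gamma\tilde\phi)\tag{7}$$

to each vertex $j$. It is nonnegative and vanishes outside $[-\tau-\delta,0]$. It contains no information about the list.

*The list.* A *list* is a one-to-one map $\pi:\{1,\dots,n\}\to\{0,\dots,M-1\}$. Letter $k$ belongs to beat $\pi(k)$, and the remaining beats are pauses. A *pulse with onset $t_*$* is a continuous nonnegative input $J$ that vanishes outside $[t_*,t_*+1]$. We require

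$$\int J\,dt\ge e^{-\varepsilon^4\tau}\ \text{ for each pulse},\qquad \sum_{\text{pulses}}\int J\,dt\le\varepsilon^2.\tag{8}$$

A *presentation* of $\pi$ consists of one pulse to each letter $k$, with onset within $\tau/8$ of $(4\pi(k)+\frac12)\tau$. The shapes and sizes of the pulses are otherwise arbitrary.

**3. *Mathematical Results.*—** We begin with arbitrary geometries near the complete graph.

**THEOREM 1.** *Let $\sigma>0$, and let $p_{jk}=1+\eta A_{jk}$ with $|A_{jk}|\le2$ and $0<\eta\le\eta_0$. For every isolated solution, all sufficiently large $t$, and all $t'\ge t$,*

$$y_{jk}(t)=X_k(t)\,(1+O(\eta)),\tag{9}$$

$$\log\frac{X_k}{X_l}\bigg|_t^{t'}=\kappa\eta\int_t^{t'}\sum_j\tilde X_j(A_{jk}-A_{jl})+O\big(\eta+\eta^2(t'-t)\big).\tag{10}$$

*The number $\eta_0>0$ and the implied constants depend only on positive upper and lower bounds for $\gamma$ and $\sigma$.*

By (9), all vertices eventually make almost the same prediction, so a list cannot persist as a chain of associations. By (10), the ratios approximately obey a replicator equation [14] with delayed payoffs. The estimates remain valid however small some of the $X_k$ become. This allows a list to be stored in the logarithms of the small ratios, as in our main result.

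**THEOREM 2.** *Given $\alpha,\beta,u>0$, there are constants $c,C>0$, with $Cc\le\frac18$, for which the following holds. Let $M\ge2$, $1\le n\le M$,*

$$0<\varepsilon\le c/M,\qquad \tau\ge\varepsilon^{-5}.$$

*Then $\sigma>0$. Let each weight differ from its value in (6) by at most $\varepsilon^4$; the differences may be continuous functions of time. Prescribe any initial data at time $-\tau-\delta$, and let $H$ be sufficiently large in terms of these data and the parameters. Apply the ready signal, one presentation of any list $\pi$, and no other input. Then there are times $0=T_0<T_1<\cdots$ with these properties.*

(a) *For every $i\ge0$, $\;|T_{i+1}-T_i-4\tau|\le C\varepsilon\tau$.*

(b) *Let $i\ge M$, $T_i\le t\le T_{i+1}$, and $w=(t-T_i)/\tau$. For every letter $k$,*

$$X_k(t)\ge1-\varepsilon\quad\text{if }\ i\equiv\pi(k)\!\!\pmod M\ \text{ and }\ \tfrac12+CM\varepsilon\le w\le\tfrac54,\tag{11}$$

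$$X_k(t)\le\varepsilon^2\quad\text{unless }\ i\equiv\pi(k)\!\!\pmod M\ \text{ and }\ \tfrac12-CM\varepsilon\le w\le2.\tag{12}$$

(c) *Suppose that $i\ge M$ and that $i\bmod M$ is a pause. Give one further pulse to a letter $k$, with onset in $[T_i+\tau/4,\,T_i+3\tau/4]$. Then the later beat times can be chosen so that (a) holds, and (b) holds after beat $i$ with $\pi(k)$ replaced by $i\bmod M$. This may be repeated in later beats as long as (8) is respected.*

In other words, the machine keeps a beat of length close to $4\tau$. Each letter takes over almost the whole output during part of its own beat, and is almost silent in every other beat.

The last theorem shows how little can be retained by settling down.

**THEOREM 3.** *Let $\sigma>0$, and let $P$ be a constant positive $N\times N$ matrix with no vanishing principal minor. There is a set of at most $2^N-1$ pairs $(Q,Y)$ with the following property. If either $X(t)$ or $y(t)$ converges along an isolated solution, then $(X(t),y(t))$ converges to one of these pairs.*

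The condition on the minors holds on an open dense set of positive matrices. In particular, it holds for almost all the constant matrices allowed in Theorem 2.

**4. *Proofs.*—** Through the proof of Theorem 2, we have $p_{jk}=1+\eta A_{jk}$ with $|A_{jk}|\le2$ and $\eta$ small. Constants depend only on bounds for $\gamma$ and $\sigma$. The weights are never differentiated, so they may depend on time.

*Auxiliary variables.* Suppose that $|m-1|\le2\eta$ and all $\xi_k>0$ for $t\ge-\tau$. Define $V_k$ on $[-\tau,\infty)$ by

$$\dot V_k=\sigma(\xi_k-V_k),\qquad V_k(-\tau)=\sum_l\zeta_{kl}(0),$$

and put

$$\rho_k=\frac{\xi_k}{V_k},\qquad \psi_{jk}=\frac{\zeta_{jk}}{\tilde V_jV_k},\qquad E_k=\xi_k+\frac\gamma\sigma V_k.$$

The functions $\sum_l\zeta_{jl}$ and $\tilde V_j$ agree at $t=0$. They solve the same linear equation, with forcing terms $\sigma m\tilde\xi_j$ and $\sigma\tilde\xi_j$ respectively. Their ratio therefore stays in $[1-2\eta,1+2\eta]$. Consequently, for $t\ge0$,

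$$y_{jk}=\frac{p_{jk}\psi_{jk}V_k}{D_j},\qquad D_j:=\frac{\sum_lp_{jl}\zeta_{jl}}{\tilde V_j}\in[(1-2\eta)^2,(1+2\eta)^2].\tag{13}$$

Put $f_k=\sum_j\tilde\xi_jp_{jk}\psi_{jk}/D_j$. For small $\eta$,

$$(1-10\eta)\min_j\psi_{jk}\le f_k\le(1+10\eta)\max_j\psi_{jk}.\tag{14}$$

Differentiating and using (4), we obtain

$$\dot\rho_k=\gamma(f_k-\rho_k)+\sigma\rho_k(1-\rho_k)+J_k/V_k,\tag{15}$$

$$\begin{aligned}\sigma^{-1}\dot\psi_{jk}&=(\tilde\rho_j-\psi_{jk})(\rho_k-\psi_{jk})+\psi_{jk}(1-\psi_{jk})\\&=(\tilde\rho_j-1)(\rho_k-1)-(\psi_{jk}-1)(\tilde\rho_j+\rho_k-1),\end{aligned}\tag{16}$$

$$\dot E_k=g_kE_k+J_k,\qquad g_k:=\frac{\gamma(f_k-1)}{\rho_k+\gamma/\sigma}.\tag{17}$$

Let $h=20\gamma\eta/\sigma$, and take $\eta$ so small that $h\le\frac16$. Equations (14)–(16) give four inequalities.

* (i) If $\rho_k\le\min(1-h,\min_j\psi_{jk})$, then $\dot\rho_k\ge\frac12\sigma\rho_k(1-\rho_k)$.
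* (ii) If $\psi_{jk}\le\min(\tilde\rho_j,\rho_k)$, then $\dot\psi_{jk}\ge\sigma\psi_{jk}(1-\psi_{jk})$.
* (iii) If $J_k=0$ and $\rho_k\ge\max(1+h,\max_j\psi_{jk})$, then $\dot\rho_k\le-\frac12\sigma\rho_k(\rho_k-1)$.
* (iv) If $\psi_{jk}\ge1+h$ and $1-h\le\min(\tilde\rho_j,\rho_k)\le\psi_{jk}$, then $\dot\psi_{jk}\le-\frac12\sigma(\psi_{jk}-1)$.

For (iv), the first product in (16) is at most $(\psi-1+h)^2$, and $(\psi-1+h)^2-\psi(\psi-1)\le(3h-1)(\psi-1)$.

Put $g=\kappa(\sum_j\tilde\xi_j/D_j-1)$. This function is $O(\eta)$ and does not depend on $k$. Whenever all $|\psi_{jk}-1|\le h$, we have $g_k=O(\eta)$. If also $|\rho_k-1|\le h$, then $g_k=\kappa(f_k-1)+O(\eta^2)$, and hence

$$g_k=g+\kappa\eta\sum_j\tilde X_jA_{jk}+O\big(\eta^2+\max_j|\psi_{jk}-1|\big).\tag{18}$$

*Proof of Theorem 1.* Choose the time origin and $H$ so that $m\to1$ and $|m-1|\le2\eta$ for $t\ge-\tau$. Since all $y_{jk}>0$, we may also assume that all $\xi_k>0$ there.

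Take a positive $\mu\le1-h$ smaller than every $\rho_k$ on $[-\tau,0]$ and every $\psi_{jk}(0)$. At the first time one of these functions reached $\mu$, its derivative would be positive by (i) or (ii). So they all stay above $\mu$. Let $\rho_-$ and $\psi_-$ be the smallest lower limits of the $\rho_k$ and the $\psi_{jk}$. By (ii), $\psi_-\ge\min(1,\rho_-)$.

Suppose $\rho_-<1$. There are an index $k$ and times tending to infinity along which $\rho_k\to\rho_-$ and $\limsup\dot\rho_k\le0$. Equations (14) and (15) give

$$0\ge\rho_-\,[\sigma(1-\rho_-)-10\gamma\eta].$$

Thus $\rho_-\ge1-h/2$ in all cases, and eventually all $\rho_k$ and $\tilde\rho_k$ exceed $1-h$.

From then on, (iii) and (iv) prevent the $\rho_k$ and $\psi_{jk}$ from reaching a sufficiently large constant. Their largest upper limits $\rho_+$ and $\psi_+$ are therefore finite, and (iv) gives $\psi_+\le\max(1+h,\rho_+)$. If $\rho_+\ge1+h$, the argument just used, applied to the upper limit, gives

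$$0\le\rho_+\,[10\gamma\eta-\sigma(\rho_+-1)]<0,$$

which is impossible. So eventually all $|\rho_k-1|\le h$.

The second form of (16) now shows that $\psi_{jk}=1+O(\eta^2)$ for large $t$. Equation (13) gives (9). Finally, $E_k/E_l=(1+O(\eta))X_k/X_l$, so integration of (17) and (18) gives (10). ∎

For Theorem 2 we take $\eta=\varepsilon^2$ and $L=1/\eta$. If $c$ is small, then $\gamma\in[\alpha/2,2\alpha]$, $\sigma\in[u/2,2u]$, $L\le\tau/10$, and $|A_{jk}|\le2$. Also $K$ and $n+1$ are at most $1/\varepsilon$. The implied constants now depend only on $\alpha,\beta,u$. They do not depend on $c$, so any term $O(M\varepsilon)$ can be made small by decreasing $c$. The constant $C$ may increase from one step to the next.

The first lemma shows that the ready signal erases the initial data.

**LEMMA 1.** *For sufficiently large $H$, the ready signal produces the following state. On $[-\tau,0]$, $\xi_j=\theta_j(1+O(\eta^2))$ and $\rho_j>1-h$. On $[-\tau+L,0]$, $\rho_j<1+h$. At time $0$, $|\psi_{jk}-1|<h$.*

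*Proof.* Let $H\to\infty$ with everything else fixed. The initial data for (4) are then $o(1)$. By (4) and (7),

$$\Big(\frac d{dt}+\gamma\Big)(\xi_k-\theta_k\phi)=\gamma\Big(\sum_j\tilde\xi_jy_{jk}-\theta_k\tilde\phi\Big).$$

On $[-\tau-\delta,-\delta]$ the right side is $o(1)$, so $\xi_k=\theta_k\phi+o(1)$ there. On $[-\delta,0]$ the right side is then $O(1)$, so $\xi_k=\theta_k+O(\delta)+o(1)$. Since $\delta\le\eta^2\theta_k$, the estimate for $\xi_k$ follows.

Integrating the equation for $\zeta$ gives, for large $H$,

$$\zeta_{jk}(0)=q\theta_j\theta_k(1+O(\eta^2)),\qquad q:=\sigma\int_{-\delta}^0e^{\sigma t}\tilde\phi\,dt\in(0,1).$$

Therefore, on $[-\tau,0]$,

$$V_j(t)=\theta_j\big[1-(1-q)e^{-\sigma(t+\tau)}\big](1+O(\eta^2)).$$

The remaining assertions follow because $e^{-\sigma L}=O(\eta^2)$ and $h$ is of order $\eta$. ∎

The second lemma shows that (18) survives the pulses in an integrated form.

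**LEMMA 2.** *After the ready signal, apply pulses that satisfy (8), with onsets at least $3\tau$ apart and no earlier than $\tau/4$. Then, for $t\ge0$, we have $X_k\le2E_k$, $E_k=O(1)$, $g_k=O(\eta)$, and*

$$\int_t^{t+5\tau}\Big|g_k-g-\kappa\eta\sum_j\tilde X_jA_{jk}\Big|=O(1+\eta^2\tau).\tag{19}$$

*Proof.* By Lemma 1, (5), and (8), $|m-1|\le2\eta$ for $t\ge-\tau$. The auxiliary variables are thus available. Since $m\ge\frac12$ and $\xi_k,V_k\le2$, the first two assertions hold. By (i), (ii), and Lemma 1, all $\rho_k$ and $\psi_{jk}$ stay above $1-h$.

Call a time *exceptional* if it lies in $[t_*,t_*+L]$, where $t_*$ is $-\tau$ or the onset of a pulse. The times $t$ and $t-\tau$ are never both exceptional.

Suppose there is a first time $t_1$ at which some $\psi_{jk}$ equals $1+h$. Up to $t_1$, inequality (iii) shows that $1-1/\rho_k$ decays at exponential rate at least $\sigma/2$ whenever $J_k=0$ and $\rho_k\ge1+h$. Hence, however large $\rho_k$ is at the end of a pulse, it is at most $1+h$ after a further time

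$$(2/\sigma)\log(1+1/h)<L-1,$$

and remains so until the next pulse. Thus all $\rho_k\le1+h$ at nonexceptional times up to $t_1$. In particular, $\min(\tilde\rho_j,\rho_k)\le1+h$ at $t_1$. Then (iv) gives $\dot\psi_{jk}(t_1)<0$, a contradiction.

So $|\psi_{jk}-1|<h$ always, whence $g_k=O(\eta)$, and $|\rho_k-1|\le h$ at nonexceptional times. Consider an interval, starting at $t_0\ge0$, on which neither $t$ nor $t-\tau$ is exceptional. On it, (16) gives

$$|\psi_{jk}-1|\le2h^2+he^{-\sigma(t-t_0)/2}.$$

An interval of length $5\tau$ consists of a bounded number of such intervals and a set of measure $O(L)$. Use (18) on the former. On the latter the integrand in (19) is $O(\eta)$, which contributes $O(\eta L)=O(1)$. ∎

We now measure time in units of $\tau$, so that the lag is $1$. Define

$$v=\frac1\lambda\log\frac{E_a}{E_b},\qquad d_k=\frac1{\lambda\varepsilon}\log\frac{E_k}{E_a}\quad(k=1,\dots,n).$$

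Since $\lambda\varepsilon^2=\kappa\varepsilon^4\tau\ge\kappa/\varepsilon$, the right side of (19) is $O(\lambda\varepsilon^2)$. The allowed perturbations of (6) contribute an error of the same order. Substituting (6), we find that, for $0\le t\le t'\le t+5$,

$$v(t')-v(t)=\int_t^{t'}(2\tilde X_b-1)+O(\varepsilon),\tag{20}$$

$$d_k(t')-d_k(t)=\int_t^{t'}(\tilde X_b-K\tilde X_k)+O(\varepsilon).\tag{21}$$

Equation (21) requires that $k$ receive no input during $[t,t']$.

Call a vertex $j$ *silent* when $X_j\le\varepsilon^2$. Lemma 2 gives $X_j=O(E_j/E_l)$ for every $l$. Since $e^{-\lambda\varepsilon^2}\le e^{-\kappa/\varepsilon}$, it follows that

$$\begin{gathered}b\text{ is silent if }v\ge\varepsilon;\qquad k\text{ is silent if }d_k\le-\varepsilon;\\ a\text{ is silent if }v\le-\varepsilon\text{ or if some }d_k\ge\varepsilon.\end{gathered}\tag{22}$$

A silent letter has $KX_k\le\varepsilon$. If all vertices but $j$ are silent, then $X_j\ge1-\varepsilon$.

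We say that *a beat starts at $T$* if $|v(T)|\le2\varepsilon$ and all vertices but $b$ are silent on $[T-1,T]$.

**LEMMA 3.** *In the setting of Lemma 2, let a beat start at some time $T\ge0$, and translate $T$ to $0$. Suppose that one of the following holds.*

* Pause: *there is no input on $[0,4.1]$, and all $d_j(0)\le-\frac94$.*
* Recall: *there is no input on $[0,4.1]$, one letter $k$ has $r:=-d_k(0)\in[\frac14,\frac34]$, and all other $d_j(0)\le-\frac94$.*
* Presentation: *all $d_j(0)\le-\frac94$, and the only input on $[0,4.1]$ is a pulse to one letter $k$ with onset $r\in[\frac14,\frac34]$.*

*Then another beat starts at a time $T'=4+O(\varepsilon)$. Every letter $j\ne k$ (every letter, in a pause) is silent on $[0,T']$ and satisfies*

$$d_j(T')=d_j(0)+2+O(\varepsilon).\tag{23}$$

*In a recall or a presentation,*

$$d_k(T')=1-K+O(K\varepsilon).\tag{24}$$

*Moreover, with $r'=1+r+(1-r)/K$, we have $X_k\ge1-\varepsilon$ on $[r+C\varepsilon,r'-C\varepsilon]$, and $k$ is silent on the part of $[0,T']$ outside $[r-C\varepsilon,r'+C\varepsilon]$.*

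The essential point is that the leading term of (24) does not depend on $r$. Each recall therefore discards the error accumulated since the previous one.

*Proof.* We apply (20)–(22) one lag at a time. The index $j$ denotes a letter other than $k$. In a pause, omit the statements about $k$.

*The interval $[0,1]$.* All vertices but $b$ were silent one lag earlier. Hence

$$v(t)=t+O(\varepsilon),\qquad d_j(t)=d_j(0)+t+O(\varepsilon).$$

In a recall we also have $d_k(t)=t-r+O(\varepsilon)$.

In a presentation, $d_k\le-1$ up to time $r$, so $X_a(r)\ge1-\varepsilon$. The pulse lasts at most one unit of the original time, and in those units $g_a,g_k=O(\eta)$. At time $r+1/\tau$, therefore, $E_a$ lies between positive constants. By (8) and (17), $E_k$ then lies between a constant multiple of $e^{-\varepsilon^4\tau}$ and a constant. So $d_k(r+1/\tau)=O(\varepsilon)$. Since $1/\tau\le\varepsilon$, we again have $d_k(t)=t-r+O(\varepsilon)$, now on $[r+1/\tau,1]$.

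It follows that $b$ is silent on $[C\varepsilon,1]$ and each $j$ is silent on $[0,1]$. The letter $k$ is silent on $[0,r-C\varepsilon]$, and $X_k\ge1-\varepsilon$ on $[r+C\varepsilon,1]$.

*The interval $[1,2]$.* Now $\int_1^2\tilde X_b=O(\varepsilon)$. Thus

$$v(t)=2-t+O(\varepsilon),\qquad d_j(t)=d_j(0)+1+O(\varepsilon),\tag{25}$$

and

$$\begin{aligned}d_k(t)&=1-r-K\max(0,t-1-r)+O(K\varepsilon)\\&=\min\{1-r,\ K(r'-t)\}+O(K\varepsilon).\end{aligned}$$

Since $K\ge\frac72$, we have $r'\le2-\frac5{28}$. The vertex $b$ is silent on $[1,2-C\varepsilon]$, and each $j$ is silent on $[1,2]$. Since $1-r\ge\frac14$ and $K\varepsilon$ is small, $d_k\ge\varepsilon$ on $[1,r'-C\varepsilon]$ and $d_k\le-\varepsilon$ on $[r'+C\varepsilon,2]$. So $X_k\ge1-\varepsilon$ on the first of these intervals, and $k$ is silent on the second.

*The interval $[2,3]$.* Again $\int_2^3\tilde X_b=O(\varepsilon)$, so (25) continues to hold. Also

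$$d_k(t)\le d_k(2)+O(\varepsilon)=-(K-1)(1-r)+O(K\varepsilon)\le-\tfrac12.$$

Thus all letters are silent on $[2,3]$, and $a$ is silent on $[2+C\varepsilon,3]$. The first two steps show that $\int_0^2X_k=r'-r+O(\varepsilon)$. Hence

$$d_k(3)=1-r-K(r'-r)+O(K\varepsilon)=-K+O(K\varepsilon).$$

*The interval $[3,4.1]$.* On $[3,4]$ we obtain, for every letter $l$,

$$v(t)=t-4+O(\varepsilon),\qquad d_l(t)=d_l(3)+t-3+O(\varepsilon).$$

In particular, all vertices but $b$ are silent on $[3,3.1]$, so these formulas extend to $[3,4.1]$. On that interval every $d_l\le-0.15+O(K\varepsilon)$, and all letters are silent. Let $T'$ be the first time after $3$ at which $v=-\varepsilon$. Then $T'=4+O(\varepsilon)$, a beat starts at $T'$, and (23) and (24) hold. ∎

*Proof of Theorem 2.* The pulses of a presentation satisfy the hypotheses of Lemma 2. By Lemma 1 and the choice of $\theta$, a beat starts at $T_0=0$, and $d_k(0)=-1/\varepsilon+O(\varepsilon)$ for every letter. We construct the $T_i$ inductively by Lemma 3.

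Suppose that the lemma has applied to all beats before beat $i$. If a letter $k$ was last presented or recalled in beat $i-l$, where $1\le l\le M$, then (23) and (24) give

$$\begin{aligned}d_k(T_i)&=1-K+2(l-1)+O((K+l)\varepsilon)\\&=-\tfrac12-2(M-l)+O(M\varepsilon).\end{aligned}\tag{26}$$

The constant here is independent of $i$. Choose $c$ so that the error is at most $\frac18$. Then $d_k(T_i)\le-\frac94$ if $l<M$. If $l=M$, the letter meets the condition for recall, with $r=\frac12+O(M\varepsilon)\in[\frac38,\frac58]$.

First let $i<M$. Every letter already presented has $l<M$. Every other letter has $d_k(T_i)\le-1/\varepsilon+3M\le-\frac94$. Also $|T_i-4i|\le\frac18$ for small $c$. If $i=\pi(k)$, the pulse to $k$ therefore has its onset in $[T_i+\frac14,T_i+\frac34]$. No pulse belonging to another beat meets $[T_i,T_i+4.1]$. So beat $i$ is a presentation or a pause, as $\pi$ prescribes.

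Now let $i\ge M$. A letter $k$ has $l=M$ exactly when $i\equiv\pi(k)\pmod M$. Since $\pi$ is one-to-one, this holds for at most one letter. So beat $i$ is a recall or a pause, as $\pi$ prescribes. This completes the induction, and Lemma 3 gives (a) and (b).

For (c), the added pulse does not change the solution before its onset, and Lemma 2 applies to the enlarged set of pulses. Beat $i$ was a pause, so all $d_j(T_i)\le-\frac94$. It now becomes a presentation of $k$. The induction continues from (26) with the modified list, which is again one-to-one. ∎

*Proof of Theorem 3.* Choose $H$ so that $m\to1$. Suppose first that $X\to Q$, so that $\xi\to Q$.

Choose $i$ with $Q_i>0$. The $\zeta$ are bounded, and $\zeta_{ij}(t)\ge\zeta_{ij}(0)e^{-\sigma t}$. Hence $y_{ij}$ is at least a positive multiple of $e^{-\sigma t}$. By (4), the same is eventually true of every $\xi_j$. Thus $\int^\infty e^{\sigma t}\tilde\xi_j\,dt=\infty$. Since

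$$e^{\sigma t}\zeta_{jk}(t)=\zeta_{jk}(0)+\sigma\int_0^te^{\sigma t'}\tilde\xi_j\xi_k\,dt',$$

it follows that, for all $j$ and $k$,

$$y_{jk}\to Y_{jk}=p_{jk}Q_k/(PQ)_j.\tag{27}$$

Let $S$ be the support of $Q$, and put $\omega_j=Q_j/(PQ)_j$ for $j\in S$. Passing to the limit in (4) gives

$$\sum_{j\in S}\omega_jp_{jk}=1\qquad(k\in S).$$

The principal minor on $S$ is nonzero, so $S$ determines $\omega$. By the definition of $\omega$, the vector $(Q_j)_{j\in S}$ is a positive eigenvector of the positive matrix $\|\omega_jp_{jk}\|_{j,k\in S}$. Perron's theorem says that such a vector is unique up to a scalar. Hence $S$ determines $Q$ and $Y$, and there are $2^N-1$ choices of $S$.

Suppose instead that $y\to Y$. The time translates of $\xi$ are bounded and equicontinuous. Each of their limits is a bounded solution, on the whole line, of $\dot\xi=\gamma(\tilde\xi Y-\xi)$. A characteristic root $\mu$ of this equation satisfies $\mu+\gamma=\gamma\nu e^{-\mu\tau}$, where $\nu$ is an eigenvalue of the stochastic matrix $Y$. If $\operatorname{Re}\mu\ge0$, then $|\mu+\gamma|\le\gamma$, and so $\mu=0$.

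Solutions bounded on the whole line lie in the generalized eigenspace of the roots on the imaginary axis [13]. Each limit is therefore a bounded polynomial, that is, a constant vector $Q$. Along the same translates, $\zeta_{jk}\to Q_jQ_k$. So the formula for $Y_{jk}$ in (27) holds for any $j$ with $Q_j>0$, and that row of $Y$ determines $Q$. Thus $\xi$ has at most $N$ limit points. Its set of limit points is connected, so $\xi$ converges and the first case applies. ∎

**5. *Learning.*—** The proof shows where the list is kept. The vertices $a$ and $b$ exchange the activity and form a clock. Each letter has a level $d_k$ that rises by about $2$ per beat. When the level passes zero, the letter displaces $a$. Its own delayed signal, acting through its slightly weaker loop, then sends the level down to about $-K$. The depth of a silent letter thus counts the beats that remain before its turn, and a pulse restarts the count.

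No association stays fixed during this process. By (13) and the proof of Lemma 2, once the pulses have died away we have $y_{jk}=X_k(1+O(\varepsilon^2))$. In every cycle, each association leading to a letter rises to $1-O(\varepsilon)$ and falls back to $O(\varepsilon^2)$. Nevertheless, nothing is forgotten. If $\alpha=\beta$, the total output stays close to $H$ and the rehearsal is overt. If $\alpha>\beta$, all outputs decay exponentially while the rehearsal continues in their ratios.

As in [1], memory can improve without further practice. A letter presented as much as $\tau/8$ off its nominal time is afterwards recalled within $CM\varepsilon\tau$ of its proper place in the beat. Errors can also be corrected. Theorem 2(c) moves a single letter, and a new ready signal allows the whole list to be replaced.

Lists that are not rotations of one another give different intervals between letters for all later time. There are $(M-1)!/(M-n)!$ such classes of lists. When $M=n$, the machine holds all $(n-1)!$ cyclic orders, while Theorem 3 allows a generic machine of the same size at most $2^{n+2}-1$ settled states. When $n=2$, a machine with four vertices holds $M-1$ rhythms, where $M$ is as large as we please, against at most $15$ settled states. More alternatives are paid for by a longer lag and more accurate weights.

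The grid of beats can be made as fine as desired. Multiplying $\alpha,\beta,u$ by a common factor and dividing $\tau$ by it only changes the unit of time. Given distinct event times in a cycle of length $\Pi$, we may therefore take $M$ large, arrange that $\tau=\Pi/(4M)$, and present each event on the nearest beat. The intervals within each cycle are then reproduced forever with error $O(\Pi/M)$.

The theorem has limits. Each letter occurs exactly once per cycle, so a repeated symbol needs a separate vertex for each occurrence. The recitation runs freely and is not started by a cue. The intervals stay accurate, but the clock may drift slowly against external time. The exponent $5$ in the bound on the lag is not claimed to be the best possible.

**6. *Summary.*—** For any positive rate constants and a sufficiently long lag, a nearly uniform symmetric machine on $n+2$ vertices learns any placement of $n$ distinct events on distinct beats of an $M$-beat cycle. It needs a strong ready signal and one presentation. It then recites the list forever while its associations continue to change. A generic plastic machine with positive weights on $N$ vertices has at most $2^N-1$ settled states, whereas the number of lists held by rehearsal has no bound in terms of $N$ once $N\ge4$.

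---

[1] Grossberg, S., "Nonlinear difference-differential equations in prediction and learning theory," *Proc. Natl. Acad. Sci. USA*, **58**, 1329–1334 (1967).

[2] Grossberg, S., "Some networks that can learn, remember, and reproduce any number of complicated space-time patterns, I," *J. Math. Mech.*, **19**, 53–91 (1969).

[3] Grossberg, S., "On the global limits and oscillations of a system of nonlinear differential equations describing a flow on a probabilistic network," *J. Differential Equations*, **5**, 531–563 (1969).

[4] Lisman, J. E., and M. A. P. Idiart, "Storage of 7 ± 2 short-term memories in oscillatory subcycles," *Science*, **267**, 1512–1515 (1995).

[5] Grossberg, S., "Behavioral contrast in short term memory: serial binary memory models or parallel continuous memory models?" *J. Math. Psychol.*, **17**, 199–219 (1978).

[6] Houghton, G., "The problem of serial order: a neural network model of sequence learning and recall," in *Current Research in Natural Language Generation* (London: Academic Press, 1990).

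[7] Wiesenfeld, K., and P. Hadley, "Attractor crowding in oscillator arrays," *Phys. Rev. Lett.*, **62**, 1335–1338 (1989).

[8] Foss, J., A. Longtin, B. Mensour, and J. Milton, "Multistability and delayed recurrent loops," *Phys. Rev. Lett.*, **76**, 708–711 (1996).

[9] Kolesov, A. Yu., E. F. Mishchenko, and N. Kh. Rozov, "A relay with delay and its $C^1$-approximation," *Proc. Steklov Inst. Math.*, **216** (1997).

[10] Lober, M., Y. Bouhadjar, M. Diesmann, and T. Tetzlaff, "Learning sequence timing and control of replay speed in networks of spiking neurons," arXiv:2605.22523 (2026).

[11] Reich, G., M. Cook, K. Obermayer, and P. Vilimelis Aceituno, "Forward and reverse delay-driven hippocampal replay without symmetric plasticity," arXiv:2608.21814 (2026).

[12] Guo, T., and F. Pasqualetti, "Programmable sequential memory in coupled oscillator networks," arXiv:2607.18439 (2026).

[13] Hale, J. K., and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (New York: Springer, 1993), chap. 7.

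[14] Hofbauer, J., and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge: Cambridge University Press, 1998).
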